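\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rg}{rg}
\DeclareMathOperator{\sz}{size}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Maj}{Maj}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{exemple}[thm]{Example}

\begin{document}

\title{Optimal Strategy-Proof Voting for Large Electorates in Symmetric Cultures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal Strategy-Proof Voting for Large Electorates}
\institute{}
\maketitle

\begin{abstract}
We consider strategy-proof voting rules that collect expected-utility preferences over $m\geq 3$ candidates and return a lottery. Utilities are drawn independently from a common integrable distribution that has a density on the utility space and is invariant under reversal of preferences. The main example is the uniform measure of the round metric. We prove that, once the number of voters exceeds a threshold exponential in $m$, a majority vote between two suitably chosen candidates exactly maximizes expected welfare among all measurable strategy-proof rules. If the distribution has full support, every optimal rule is almost surely a lottery over such votes. If the distribution is neutral, every voter, whatever her utilities, weakly prefers majority on a uniformly random pair to any other anonymous and neutral strategy-proof rule. The welfare result extends to unequal weights that are sufficiently spread out. With three candidates and equal weights, majority maximizes welfare as soon as there are three voters.
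\end{abstract}

\section{Introduction}

\noindent\textbf{Motivation.}
An agent who maximizes expected utility over $m$ candidates, and who is not totally indifferent, is described by a point of a sphere of dimension $m-2$. Durand, Kloeckner, Mathieu and Noirie~\cite{dkmn} characterized the round metric on this \emph{utility space} for $m\geq 4$. They proposed its uniform measure as a cardinal version of the Impartial Culture, to serve as a neutral setting for the study of voting systems. We call it the \emph{spherical culture}.

With such a measure at hand, one can ask which voting rule is best, and whether it makes any use of the intensities of preferences. We study these questions for \emph{strategy-proof} rules, under which a sincere report is a dominant strategy. The rule may be randomized, and it may depend on the utilities in any measurable way.

For two candidates the answer is classical. It is majority, weighted when the stakes are unequal \cite{rae,bj,st,ak}. For more candidates, Gershkov, Moldovanu and Shi~\cite{gms} found the best deterministic, anonymous and unanimous strategy-proof rule on single-crossing domains. On the whole utility space, the problem is easy if only rankings are collected, because Gibbard~\cite{gibbard77} showed that an ordinal strategy-proof rule is a mixture of rules that involve one voter or two candidates.

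Cardinal rules form a much larger class. Gibbard's second theorem~\cite{gibbard78} needs finitely many ballots, and Hylland's random dictatorship theorem~\cite{hylland} needs unanimity. Neither hypothesis is available to a designer who simply maximizes welfare. Many cardinal strategy-proof rules are known \cite{bbs,ft}, and in neighbouring problems intensities do help. With three candidates and many voters, Filos-Ratsikas and Miltersen~\cite{fm} found a cardinal strategy-proof rule whose worst-case welfare ratio exceeds that of every ordinal one. Kim~\cite{kim} showed that cardinal rules can increase expected welfare when incentives are only required to be Bayesian. To our knowledge, the strategy-proof rule of highest expected welfare in the spherical culture was not known for any $m\geq3$.

\smallskip
\noindent\textbf{Contributions and plan.}
We determine this rule exactly when the number $n$ of voters is at least $10^{10}m^4\,256^m$. It is a majority vote between two candidates. The same holds, with the same threshold and for a suitable pair, in every \emph{symmetric culture}: utilities are independent, identically distributed and integrable, with a law that has a density on the utility space and is invariant under reversal of preferences. In these conditions intensities bring no gain at all, not even in lower-order terms.

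Section~\ref{sec:model} presents the model. Section~\ref{sec:duality} is preparatory: it reduces the problem to rules that superpose votes between lotteries, with coefficients of either sign. The negative coefficients are the real obstacle, since they forbid us to optimize term by term. In Section~\ref{sec:menus}, we show that the advantage they can offer a voter is bounded by her influence after blocks of other voters have changed sides. In Section~\ref{sec:optimal}, we show that such influence, exerted in elections that are no longer close, costs more welfare than it brings.

The main result, Theorem~\ref{thm:main}, is a dominance statement. When the voters' weights are sufficiently spread out, each strategy-proof rule is dominated by one lottery over weighted majority votes, in all symmetric cultures at once. Theorem~\ref{thm:opt} deduces the optimal welfare and, under full support, all the optimal rules. For three candidates and a neutral symmetric culture, Proposition~\ref{prop:three} gives the optimum for every number of voters and all weights. In Section~\ref{sec:spherical}, we return to the spherical culture and obtain a form of optimality that needs no interpersonal comparison of utilities.

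\section{Voting Rules and Cultures}\label{sec:model}

There are $m\geq3$ candidates, denoted $a,b$, and $n$ voters, denoted $i,j$. We put $d=m-1$. Let $(e_a)$ be the canonical basis of $\R^m$, let $\one=\sum_a e_a$, and let $\mathcal L_m$ be the simplex of lotteries. Let $\HH=\one^\perp$, let $\Sp$ be its unit sphere, and let $\sigma$ be the uniform probability on $\Sp$. We write
\[
\bar e_a=e_a-\tfrac1m\one,\qquad |x|_1=\sum_a|x_a|,\qquad \rg(x)=\max_a x_a-\min_a x_a .
\]
As in~\cite{dkmn}, we take utility vectors in $\HH$ and identify the utility space, without the indifference point, with $\Sp$.

A \emph{rule} is a Borel map $f:\Sp^n\to\mathcal L_m$. A report $x\in\HH\setminus\{0\}$ stands for $x/\|x\|$. Once a voter $i$ is fixed, $f(x,v)$ is the outcome when she reports $x$ and the others report $v=(v^j)_{j\neq i}$. The rule is \emph{strategy-proof} if, for all $i,x,y,v$,
\[
\ip{x}{f(x,v)}\geq\ip{x}{f(y,v)} .
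\]
The function $x\mapsto\ip{x}{f(x,v)}$ is then the support function of the voter's \emph{menu} $\{f(y,v):y\in\Sp\}$; see \cite{ft,fk} for this point of view. In particular it is sublinear, and $f(x,v)-\frac1m\one$ is a subgradient at $x$.

A \emph{culture} is the law of an integrable random vector $U\in\HH\setminus\{0\}$ such that $U/\|U\|$ has a density with respect to $\sigma$. The utility vectors $U^1,\dots,U^n$ of the voters are independent copies of $U$. The culture is \emph{symmetric} if $-U$ has the law of $U$. It is \emph{neutral} if it is invariant under permutations of the candidates. It has \emph{full support} if the law of $U/\|U\|$ has support $\Sp$. We put
\[
\beta_{ab}=\E|U_a-U_b|,\qquad \beta=\max_{a<b}\beta_{ab}.
\]

We give the voters weights $\gamma_1,\dots,\gamma_n>0$, and $\|\gamma\|$ is their Euclidean norm. The \emph{welfare} of $f$ and the \emph{interim gain} of voter $i$ with utility vector $x$ are
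\begin{align*}
W(f)&=\sum_i\gamma_i\,\E\ip{U^i}{f(U^1,\dots,U^n)},\\
I_i^f(x)&=\E\ip{x}{f(x,U^{-i})}-\ip{x}{\E f(U^1,\dots,U^n)} .
\end{align*}
In a symmetric culture $\E U=0$, so $W(f)=\sum_i\gamma_i\,\E I_i^f(U)$.

For $\eps\in\{-1,1\}^n$, the \emph{margin} is $M(\eps)=\sum_i\gamma_i\eps_i$. Expectations of functions of $\eps$ are taken for the uniform measure unless stated otherwise. For such a function $F$, we write
\[
\partial_iF(\eps)=\tfrac12\bigl(F(\eps^{i\to+1})-F(\eps^{i\to-1})\bigr),
\]
so that $\E\,\partial_iF=\E[\eps_iF]$.

\begin{exemple}\label{ex:maj}\upshape
Fix candidates $a,b$ and let $\eps_i=\sgn(u^i_a-u^i_b)$. A vote between $a$ and $b$ has the form
\[
f=\tfrac12(e_a+e_b)+\tfrac12\varphi(\eps)(e_a-e_b),\qquad|\varphi|\leq1 .
\]
In a symmetric culture, $I_i^f(x)=\frac12|x_a-x_b|\,\E[\eps_i\varphi]$ and $W(f)=\frac12\beta_{ab}\E[\varphi M]$. We call $f$ a \emph{weighted majority vote} if $\varphi=\sgn M$ whenever $M\neq0$.

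For a probability vector $p=(p_{ab})_{a<b}$, let $\Maj_p$ be the rule that draws a pair according to $p$ and uses $\varphi=\sgn M$, with $\sgn 0=0$. It is strategy-proof, and
\begin{equation}\label{eq:maj}
\sum_i\gamma_iI_i^{\Maj_p}(x)=\tfrac12\,\E|M|\sum_{a<b}p_{ab}|x_a-x_b| .
\end{equation}
With equal weights and uniform $p$, we obtain \emph{random-pair majority}, one of the rules studied by Barber\`a~\cite{barbera79}.
\end{exemple}

\section{Duality with Votes between Lotteries}\label{sec:duality}

A direction $\xi\in\Sp$ can be read as a difference of two lotteries~\cite[Section~3]{dkmn}. For a profile $u$, the vector $\sgn\ip{\xi}{u}=(\sgn\ip{\xi}{u^i})_i$ then records how the voters compare these lotteries. In this section, we use the rotations of the sphere to reduce the problem to rules expressed through such comparisons.

We call a rule \emph{regular} if
\begin{equation}\label{eq:regular}
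f(u)=\tfrac1m\one+\sum_i q_i(u^i)+\int_\Sp G\bigl(\xi,\sgn\ip{\xi}{u}\bigr)\,\xi\,d\sigma(\xi),
\end{equation}
where each $q_i:\Sp\to\HH$ is continuous and even, and $G:\Sp\times\{-1,1\}^n\to\R$ is continuous with $G(-\xi,-\eps)=-G(\xi,\eps)$. A regular rule is continuous, by dominated convergence.

Integrals of monotone votes between lotteries were considered in~\cite{bbs}. Here $G$ need not be monotone in $\eps$. The distinction is the same as between zonoids and generalized zonoids~\cite[Section~3.5]{schneider}.

\begin{prop}\label{prop:regular}
Every strategy-proof rule is a limit in $L^2(\sigma^n)$ of regular strategy-proof rules.
\end{prop}

\begin{proof}
\emph{Smoothing.} Let $g=f-\frac1m\one$. The orthogonal group $O(\HH)$ acts on such maps by $(R\cdot g)(u)=Rg(R^{-1}u^1,\dots,R^{-1}u^n)$. This action preserves the strategy-proofness inequalities. Let $\phi_r$ be the probability density on $O(\HH)$ proportional to $(d+\tr R)^r$, and put $g^r=\int(R\cdot g)\,\phi_r(R)\,dR$.

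As $r\to\infty$, the density $\phi_r$ concentrates at the identity. Hence $g^r\to g$ in $L^2$, and $\theta_r=\int\|R-\mathrm{Id}\|\,\phi_r(R)\,dR\to0$. Every coordinate of $g^r$ is at least $-\frac1m-\theta_r$, so $\frac1m\one+g^r/(1+m\theta_r)$ is a strategy-proof rule. Since $\phi_r$ is a polynomial, the orbit of $g^r$ spans a finite-dimensional space.

We may therefore assume that the orbit of $g$ spans a finite-dimensional space. It suffices to prove \eqref{eq:regular} almost everywhere: by continuity, its right-hand side is then a strategy-proof rule everywhere.

\emph{Hermite coefficients.} Let $V$ be the space of bounded measurable maps $\HH^n\to\HH$, modulo null sets, that are positively homogeneous of degree $0$ in each $u^i$ and whose distributional Jacobian with respect to each $u^i$ is symmetric. Our map $g$ belongs to $V$, being almost everywhere the gradient in $u^i$ of a support function. The space $V$ is invariant under $O(\HH)$ and under each reversal $u^i\mapsto-u^i$, and these operations commute. Thus $V=\bigoplus_BV_B$, where $V_B$ consists of the maps that are odd in $u^i$ for $i\in B$ and even in the other variables. Each component $g_B$ of $g$ again has an orbit of finite-dimensional span.

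For $h\in V$ and $k\in\mathbb N^n$, let $T_k$ be the pairing of $\nabla_1^{k_1}\cdots\nabla_n^{k_n}h$ with the standard Gaussian density of $\HH^n$. These tensors are the Hermite coefficients of $h$, so they determine $h$. The tensor $T_k$ has order $|k|+1$. It is totally symmetric, because the index of the value of $h$ can be exchanged with any other index.

Let $\delta_i$ be the $i$-th unit multi-index. Differentiating Euler's relation $u^i\cdot\nabla_ih=0$ and integrating by parts against the Gaussian density gives
\begin{equation}\label{eq:trace}
\tr T_{k+2\delta_i}=-k_iT_k .
\end{equation}
By total symmetry, the trace may be taken over any two indices. For $i\neq j$, computing $\tr T_{k+2\delta_i+2\delta_j}$ in two ways therefore yields
\begin{equation}\label{eq:exchange}
k_i\,T_{k+2\delta_j}=k_j\,T_{k+2\delta_i}.
\end{equation}
In particular $l_iT_l=(l_j-2)T_{l-2\delta_j+2\delta_i}$ when $l_j\geq2$. By induction on $l_j$,
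\begin{equation}\label{eq:vanish}
T_l=0\quad\text{if $l_j\geq2$ is even and $l_i\geq1$ for some $i\neq j$.}
\end{equation}

\emph{The even component.} By \eqref{eq:vanish}, every nonzero Hermite coefficient of $g_\emptyset$ involves at most one voter. Hence $g_\emptyset=\sum_iq_i(u^i)$, where $q_i$ is, up to a constant, the conditional expectation of $g_\emptyset$ given $u^i$. The map $q_i$ is even. Its orbit has finite-dimensional span, so it is polynomial on $\Sp$.

\emph{The other components.} Let $B\neq\emptyset$ and $h\in V_B$. By parity and \eqref{eq:vanish}, $T_k=0$ unless $k_i$ is odd for $i\in B$ and zero for $i\notin B$. We consider only such $k$.

Let $\kappa_r$ be the pairing of the $r$-th derivative of $\sgn$ with the standard Gaussian density of $\R$. Then $\kappa_1=\sqrt{2/\pi}$ and $\kappa_{r+2}=-r\kappa_r$, so $\kappa_r\neq0$ for odd $r$. Put $\hat T_k=T_k/\prod_{i\in B}\kappa_{k_i}$. Relation \eqref{eq:exchange} says that $\hat T_k$ depends only on $|k|$. Relation \eqref{eq:trace} says that $\tr\hat T_{k+2\delta_i}=\hat T_k$ for $i\in B$.

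Let $\mathcal P_B$ be the space of polynomial functions on $\Sp$ of parity $(-1)^{|B|+1}$. Each of them is the restriction of a unique homogeneous polynomial of any large enough degree of that parity. Raising this degree by two multiplies the polynomial by $\|\xi\|^2$. The last two relations thus show that
\[
\mu_h\bigl(\xi^{\otimes(|k|+1)}\bigr)=\hat T_k
\]
defines a linear form $\mu_h$ on $\mathcal P_B$. The map $h\mapsto\mu_h$ is linear, injective and $O(\HH)$-equivariant.

The spaces of spherical harmonics of different degrees are inequivalent irreducible representations of $O(\HH)$. So $\mu_{g_B}$ vanishes on all but finitely many of them, and it is integration against some $w_B\in\mathcal P_B$. Now the map
\[
u\mapsto\int_\Sp w_B(\xi)\prod_{i\in B}\sgn\ip{\xi}{u^i}\;\xi\,d\sigma(\xi)
\]
belongs to $V_B$ and has $\hat T_k=\int\xi^{\otimes(|k|+1)}w_B\,d\sigma$. By injectivity it equals $g_B$. We conclude by taking $G(\xi,\eps)=\sum_{B\neq\emptyset}w_B(\xi)\prod_{i\in B}\eps_i$.
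\qed\end{proof}

\section{Menus and Their Sizes}\label{sec:menus}

Throughout this section, $f$ is a regular strategy-proof rule. We first associate with $f$ a binary voting rule $\Psi$, whose increments are the sizes of certain menus. We then compare these menus with those offered by votes between two candidates.

The \emph{size} of a sublinear function $h$ on $\HH$ is $\sz(h)=\sum_ah(-\bar e_a)$. It is nonnegative since $\sum_a\bar e_a=0$. The support function of the whole simplex has size $1$, and so does that of an edge. The decompositions
\[
x=\sum_a(\max_b x_b-x_a)(-\bar e_a),\qquad -x=\sum_a(x_a-\min_b x_b)(-\bar e_a)
\]
give
\begin{equation}\label{eq:width}
h(x)+h(-x)\leq\sz(h)\rg(x).
\end{equation}

Fix a voter $i$. For a profile $v$ of the other voters and for $\eps\in\{-1,1\}^n$, put
\[
Z_i^v(x)=\int_\Sp|\ip{\xi}{x}|\,\partial_iG(\xi,\sgn\ip{\xi}{v})\,d\sigma,\qquad
Z_{i,\eps}(x)=\int_\Sp|\ip{\xi}{x}|\,\partial_iG(\xi,\eps)\,d\sigma .
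\]
We have $\partial_iG(-\xi,-\eps)=\partial_iG(\xi,\eps)$. So the first integrand is even in $\xi$, and $Z_{i,-\eps}=Z_{i,\eps}$.

Let $o_i(x)=\ip{x}{q_i(x)}$, an odd function. By \eqref{eq:regular}, the support function $\ip{x}{f(x,v)}$ differs from $o_i+Z_i^v$ by a linear function. Hence $o_i+Z_i^v$ is sublinear, and its even part $Z_i^v$ is a seminorm.

For $y\in\HH\setminus\{0\}$, let $\eps y$ be the profile in which each $j\neq i$ reports $\eps_jy$. Then
\begin{equation}\label{eq:half}
Z_i^{\eps y}(x)=2\int_{\ip{\xi}{y}>0}|\ip{\xi}{x}|\,\partial_iG(\xi,\eps)\,d\sigma,
\qquad Z_i^{\eps y}+Z_i^{-\eps y}=2Z_{i,\eps}.
\end{equation}
So $o_i+Z_{i,\eps}$ is sublinear and $Z_{i,\eps}$ is a seminorm. We put
\[
\lambda_i(\eps)=\sz(o_i+Z_{i,\eps})\geq0,\qquad\alpha_i=\sum_ao_i(\bar e_a).
\]
The definitions and \eqref{eq:width} give
\begin{equation}\label{eq:basic}
\sz(Z_{i,\eps})=\int_\Sp|\xi|_1\,\partial_iG(\xi,\eps)\,d\sigma=\lambda_i(\eps)+\alpha_i,
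\qquad Z_{i,\eps}\leq\tfrac12\lambda_i(\eps)\rg .
\end{equation}

\begin{prop}\label{prop:binary}
\begin{enumerate}
\item There is an odd nondecreasing function $\Psi:\{-1,1\}^n\to[-1,1]$ such that $\partial_i\Psi=\lambda_i$ for all $i$.
\item In every symmetric culture,
\[
W(f)=\sum_i\gamma_i\,\E_\eps\E_U Z_{i,\eps}(U),\qquad
I_i^f(x)\leq\E_\eps Z_{i,\eps}(x)+\rg(x)\min_\eps\lambda_i(\eps).
\]
\end{enumerate}
\end{prop}

\begin{proof}
Put $\Psi(\eps)=\int|\xi|_1G(\xi,\eps)\,d\sigma-\sum_i\alpha_i\eps_i$. This function is odd, and $\partial_i\Psi=\lambda_i\geq0$ by \eqref{eq:basic}. Let $\eps^+=(1,\dots,1)$. When all voters report $-\bar e_a$, candidate $a$ is elected with probability
\[
\frac1m+\sum_io_i(\bar e_a)-2\int_{\xi_a<0}|\xi_a|\,G(\xi,\eps^+)\,d\sigma .
\]
We sum over $a$ and use that $2\sum_{a:\,\xi_a<0}|\xi_a|=|\xi|_1$ on $\HH$. The result is $1-\Psi(\eps^+)$, which is therefore nonnegative. Since $\Psi$ is odd and nondecreasing, $|\Psi|\leq1$.

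In a symmetric culture, for each $\xi$, the signs $\sgn\ip{\xi}{U^j}$ are independent and uniform. So \eqref{eq:regular} gives
\[
I_i^f(x)=\ip{x}{q_i(x)-\E q_i(U)}+\E_\eps Z_{i,\eps}(x).
\]
The first term is odd in $x$, which proves the formula for $W(f)$. To bound this term, note that for all $z$ and $v$,
\[
q_i(x)-q_i(z)=\tfrac12\bigl(f(x,v)+f(-x,v)\bigr)-\tfrac12\bigl(f(z,v)+f(-z,v)\bigr).
\]
By strategy-proofness, its inner product with $x$ is at most $\ip{x}{f(x,v)-f(-x,v)}=2Z_i^v(x)$. Averaging over $v=\pm\eps y$, we get the bound $2Z_{i,\eps}(x)\leq\lambda_i(\eps)\rg(x)$, for every $\eps$.
\qed\end{proof}

If $f$ were a lottery over votes between two candidates, $Z_{i,\eps}$ would be a combination of the functions $\frac12|x_a-x_b|$ with nonnegative coefficients of sum $\lambda_i(\eps)$. We now show that in general it is bounded by such a combination, with an error that only involves sizes at other sign vectors.

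A \emph{family of blocks} for $(i,\eps)$ is a family $C_2,\dots,C_d$ of disjoint, possibly empty, subsets of $\{j\neq i:\eps_j=-1\}$. For $A\subset\{2,\dots,d\}$, let $\eps^A$ be obtained from $\eps$ by changing to $+1$ the coordinates in $\bigcup_{k\in A}C_k$. The \emph{cost} of the family is
\[
\Lambda=\sum_{A\neq\emptyset}\lambda_i(\eps^A).
\]

\begin{prop}[comparison of menus]\label{prop:local}
Suppose that $(i,\eps)$ has a family of blocks of cost $\Lambda$. Then there are numbers $p_{ab}\geq0$ such that $\sum_{a<b}p_{ab}\leq\lambda_i(\eps)+m8^m\Lambda$ and, for all $x\in\HH$,
\[
Z_{i,\eps}(x)+\Lambda\rg(x)\leq\tfrac12\sum_{a<b}p_{ab}|x_a-x_b| .
\]
\end{prop}

The proof cuts $\HH$ into cones and isolates each cone by an iterated difference. Such differences are a standard way to separate the terms of a sum of ridge functions~\cite{pinkus}.

\begin{proof}
\emph{The cones.} Let $Q$ be a nonempty proper subset of the candidates. Consider the vectors of $\HH$ that are nonnegative on $Q$ and nonpositive outside $Q$. They form the cone over $\mathrm{conv}\{e_a-e_b:a\in Q,\,b\notin Q\}$, which is a product of two simplices. Its staircase triangulation has no new vertex and has $\binom{m-2}{|Q|-1}$ maximal simplices~\cite[Section~6.2]{drs}. In this way we cover $\HH$ by at most $2^m2^{m-2}=4^d$ simplicial cones with disjoint interiors.

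Let $\Omega$ be one of them, with generators $r_1,\dots,r_d$ of the form $e_a-e_b$. Let $y_1,\dots,y_d$ be the dual basis of $\HH$. The $r_k$ are the edges of a spanning tree on the candidates. Up to an additive constant, $y_k$ is the indicator of one component of this tree with the edge $r_k$ removed. Also, $|\cdot|_1$ is linear on $\Omega$. Hence
\begin{equation}\label{eq:cone}
\rg(y_k)=1,\qquad |\xi|_1=2\sum_{k=1}^d|\ip{\xi}{y_k}|\quad\text{for }\xi\in\Omega .
\end{equation}

\emph{Isolating a cone.} For $A\subset\{2,\dots,d\}$, define a profile $v(A)$ as follows. The voters of $C_k$ report $y_1$ if $k\in A$, and $-y_k$ if $k\notin A$. Every other voter $j\neq i$ reports $\eps_jy_1$. Let $X_A^\Omega$ be the seminorm $\frac12Z_i^{v(A)}$. With $J(\xi)=\{k\geq2:\ip{\xi}{y_k}<0\}$, we have
\begin{equation}\label{eq:XA}
X_A^\Omega(x)=\int_{\ip{\xi}{y_1}>0}|\ip{\xi}{x}|\,\partial_iG\bigl(\xi,\eps^{A\cup J(\xi)}\bigr)\,d\sigma .
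\end{equation}
In the alternating sum over $A$, the terms cancel in pairs wherever $J(\xi)\neq\emptyset$. Therefore
\[
Y_\Omega(x):=\sum_A(-1)^{|A|}X_A^\Omega(x)=\int_{\Omega\cap\Sp}|\ip{\xi}{x}|\,w(\xi)\,d\sigma,
\]
where $w(\xi)=\sum_A(-1)^{|A|}\partial_iG(\xi,\eps^A)$ does not depend on $\Omega$.

\emph{The terms with $A\neq\emptyset$.} In the profile $v(A)$, reverse the reports of any subfamily of the blocks $C_k$ with $k\notin A$. Each choice gives a seminorm as in \eqref{eq:XA}, and one of these is $X_A^\Omega$. For almost every $\xi$, as the choice varies, the set $A\cup J(\xi)$ is replaced once by each $A'\supset A$. So these seminorms sum to $\frac12\sum_{A'\supset A}Z_i^{\eps^{A'}y_1}$. By \eqref{eq:half} and \eqref{eq:basic},
\[
0\leq X_A^\Omega\leq\sum_{A'\supset A}Z_{i,\eps^{A'}}\leq\tfrac12\Lambda\rg .
\]
It follows that
\begin{equation}\label{eq:error}
|Y_\Omega-X_\emptyset^\Omega|\leq2^d\Lambda\rg .
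\end{equation}

\emph{Summing over the cones.} We have $\sum_\Omega Y_\Omega=\sum_A(-1)^{|A|}Z_{i,\eps^A}\geq Z_{i,\eps}-\Lambda\rg$. In each cone, write $x=\sum_k\ip{x}{r_k}y_k$ and use that $X_\emptyset^\Omega$ is a seminorm. With \eqref{eq:error} and $\rg(x)\leq\sum_{b\geq2}|x_1-x_b|$, we obtain
\[
Z_{i,\eps}(x)+\Lambda\rg(x)\leq\sum_\Omega\sum_kX_\emptyset^\Omega(y_k)\,|\ip{x}{r_k}|+(8^d+2)\Lambda\sum_{b\geq2}|x_1-x_b| ,
\]
where $r_k$ and $y_k$ depend on $\Omega$. The right-hand side has the required form, with nonnegative coefficients.

It remains to add up these coefficients. By \eqref{eq:cone} and \eqref{eq:basic},
\[
2\sum_\Omega\sum_kY_\Omega(y_k)=\int_\Sp|\xi|_1w\,d\sigma=\sum_A(-1)^{|A|}\bigl(\lambda_i(\eps^A)+\alpha_i\bigr)\leq\lambda_i(\eps)+\Lambda .
\]
Here $\alpha_i$ cancels because $d\geq2$. Using \eqref{eq:error} once more,
\[
\sum_{a<b}p_{ab}\leq\lambda_i(\eps)+\bigl(1+2d\,8^d+2d(8^d+2)\bigr)\Lambda\leq\lambda_i(\eps)+m8^m\Lambda .
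\]
\qed\end{proof}

\section{Optimality of Majority between Two Candidates}\label{sec:optimal}

We now choose the blocks at random, large enough to make the election lopsided. The resulting error turns out to be smaller than the welfare that $\Psi$ loses by departing from majority. This comparison is what makes the result exact.

Let $\eta_m=10^{-5}m^{-2}16^{-m}$. We say that the weights are \emph{spread out} if
\[
\max_i\gamma_i\leq\eta_m\|\gamma\| .
\]
For equal weights, this means $n\geq n_m:=10^{10}m^4\,256^m$.

\begin{thm}[dominance of majority]\label{thm:main}
Assume that the weights are spread out, and let $f$ be a strategy-proof rule. There is a probability vector $p$ on the pairs of candidates such that, in every symmetric culture and for every utility vector $x$,
\[
\sum_i\gamma_iI_i^f(x)\leq\sum_i\gamma_iI_i^{\Maj_p}(x).
\]
\end{thm}

\begin{proof}
We normalize $\|\gamma\|=1$ and put $\eta=\max_i\gamma_i$. In particular $\eta\leq1/(36d)$. Assume first that $f$ is regular, and let $\Psi$ be given by Proposition~\ref{prop:binary}. Put $D=1-\Psi$, which is nonnegative and nonincreasing. Since $\Psi$ is odd, its loss with respect to majority is
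\[
\Delta:=\E|M|-\E[\Psi M]=2\,\E[D\max(M,0)] .
\]
Let $\Lambda_i(\eps)$ be the least cost of a family of blocks for $(i,\eps)$ or for $(i,-\eps)$.

\begin{lem}\label{lem:cube}
We have $\sum_i\gamma_i\,\E\Lambda_i\leq10^5m2^m\eta\,\Delta$.
\end{lem}

\begin{proof}
For $0\leq t\leq1/\eta$, let $\E_t$ be the expectation for independent signs $\eps_j$ of means $t\gamma_j$. Since $\log(1+z)\leq z-z^2/4$ on $(-1,1]$, the density of this law with respect to the uniform one satisfies
\begin{equation}\label{eq:density}
\prod_j(1+t\gamma_j\eps_j)\leq\exp\bigl(tM(\eps)-t^2/4\bigr).
\end{equation}
Let $M_i=M-\gamma_i\eps_i$. The influence that the voters keep in lopsided elections is measured by
\[
N(t)=\sum_i\gamma_i\,\E_t\bigl[\lambda_i\,1_{\{M_i\geq3\}}\bigr].
\]

\emph{Step 1: this influence is bounded by the loss.} Let $\chi=\min(1,\max(0,M-1))$ and $F=D\chi$. Marking the two values of $\eps_i$ by subscripts, we have
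\[
2\,\partial_iF=(D_+-D_-)\chi_-+D_+(\chi_+-\chi_-).
\]
Here $D_+-D_-=-2\lambda_i$, and $\chi_-=1$ when $M_i\geq3$. Moreover $D_+\leq D$ and $0\leq\chi_+-\chi_-\leq2\gamma_i$. This last difference vanishes unless $1-2\eta\leq M\leq2+2\eta$. Hence
\[
\partial_iF\leq-\lambda_i\,1_{\{M_i\geq3\}}+\gamma_iD\,1_{\{1/2\leq M\leq3\}} .
\]
By multilinearity, $\frac{d}{dt}\E_tF=\sum_i\gamma_i\,\E_t\partial_iF$; this is the Margulis--Russo formula~\cite{odonnell}. We integrate it and use $F\geq0$, $\sum_i\gamma_i^2=1$ and \eqref{eq:density}:
\begin{equation}\label{eq:step1}
\int_0^{1/\eta}N(t)\,dt\leq\Bigl(1+\int_0^\infty e^{3t-t^2/4}dt\Bigr)\E\bigl[D\,1_{\{M\geq1/2\}}\bigr]\leq3\cdot10^4\,\Delta .
\end{equation}
The last inequality holds because $1+2\sqrt\pi\,e^9<3\cdot10^4$ and $1_{\{M\geq1/2\}}\leq2\max(M,0)$.

\emph{Step 2: the costs are bounded by this influence.} Fix $i$. Call $\eps$ \emph{upward} if $M_i(\eps)\geq3$, or if
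\[
|M_i(\eps)|<3\quad\text{and}\quad\sum_{j\neq i:\,\eps_j=-1}\gamma_j^2\geq\tfrac13 .
\]
Since $1-\eta^2\geq2/3$, at least one of $\eps$ and $-\eps$ is upward.

Let $T=1/(2d\eta)\geq18$ and $t\in[T,2T]$. Given $\eps$, draw a family of blocks as follows. Independently, each $j\neq i$ with $\eps_j=-1$ joins $C_k$ with probability $t\gamma_j$, for each $k\in\{2,\dots,d\}$, and otherwise joins no block. This is possible because $(d-1)t\gamma_j\leq1$.

Suppose that $\eps$ is upward. We claim that, with probability at least $1/2$, we have $M_i(\eps^A)\geq3$ for all $A\neq\emptyset$. This is clear if $M_i(\eps)\geq3$. Otherwise, the total weight of $C_k$ has mean $\mu\geq T/3\geq6$ and variance at most $\eta\mu$. By Chebyshev's inequality, it is less than $3$ with probability at most $4\eta/\mu\leq\eta$. So, with probability at least $1-d\eta\geq1/2$, each block increases $M_i$ by at least $6$. This proves the claim.

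A minimum is at most a conditional mean. For upward $\eps$, we therefore have
\[
\Lambda_i(\eps)\leq2\,\E_{\mathrm{blocks}}\sum_{A\neq\emptyset}\lambda_i(\eps^A)\,1_{\{M_i(\eps^A)\geq3\}} .
\]
As $\Lambda_i$ is even, $\E\Lambda_i\leq2\,\E[\Lambda_i1_{\{\text{upward}\}}]$. When $\eps$ is uniform, the coordinates $\eps_j^A$ with $j\neq i$ are independent, of means $|A|t\gamma_j$. Neither $\lambda_i$ nor $M_i$ depends on the $i$-th coordinate. Hence
\[
\sum_i\gamma_i\,\E\Lambda_i\leq4\sum_{A\neq\emptyset}N(|A|t).
\]
We average over $t\in[T,2T]$. Since $2T|A|\leq1/\eta$, inequality \eqref{eq:step1} bounds the average by
\[
4\cdot2^{d-1}\cdot2d\eta\cdot3\cdot10^4\,\Delta\leq10^5m2^m\eta\,\Delta .
\]
\qed\end{proof}

The objects $Z_{i,\eps}$ and $\lambda_i(\eps)$ are even in $\eps$, so Proposition~\ref{prop:local} applies with $\Lambda=\Lambda_i(\eps)$. Also $\Lambda_i(\eps)\geq\min\lambda_i$. With Proposition~\ref{prop:binary}, we obtain numbers $P_{ab}\geq0$, independent of the culture, such that
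\[
\sum_i\gamma_iI_i^f(x)\leq\sum_i\gamma_i\,\E_\eps\bigl[Z_{i,\eps}(x)+\Lambda_i(\eps)\rg(x)\bigr]\leq\tfrac12\sum_{a<b}P_{ab}|x_a-x_b| .
\]
By Lemma~\ref{lem:cube} and the choice of $\eta_m$, they satisfy
\[
\sum_{a<b}P_{ab}\leq\sum_i\gamma_i\,\E\lambda_i+m8^m\sum_i\gamma_i\,\E\Lambda_i\leq\E[\Psi M]+\Delta=\E|M| .
\]
We increase the $P_{ab}$ until their sum is $\E|M|$, and put $p=P/\E|M|$. By \eqref{eq:maj}, the theorem holds for regular rules.

In general, take regular strategy-proof rules $f^r\to f$ by Proposition~\ref{prop:regular}. After extraction, their probability vectors converge to some $p$. Fix a symmetric culture. Since it has a density and rules are bounded, $I_i^{f^r}\to I_i^f$ in $L^1(\sigma)$. The inequality thus holds for almost every $x\in\Sp$. Both sides are sublinear, hence continuous, so it holds for all $x$.
\qed\end{proof}

\begin{thm}[optimal rules]\label{thm:opt}
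Assume that the weights are spread out and that the culture is symmetric.
\begin{enumerate}
\item The maximal welfare of a strategy-proof rule is $\frac12\beta\,\E|M|$. It is attained by weighted majority between any two candidates with $\beta_{ab}=\beta$.
\item If the culture has full support, a strategy-proof rule is optimal if and only if it agrees almost surely with a lottery over weighted majority votes on such pairs.
\end{enumerate}
\end{thm}

\begin{proof}
Taking the expectation at $x=U$ in Theorem~\ref{thm:main}, we get
\[
W(f)\leq\tfrac12\,\E|M|\sum_{a<b}p_{ab}\beta_{ab}\leq\tfrac12\beta\,\E|M| .
\]
With Example~\ref{ex:maj}, this proves the first point and the ``if'' part of the second.

Let $f$ be optimal and assume full support. By continuity, the inequality of Theorem~\ref{thm:main} is then an equality for all $x$. Call \emph{chamber} the open cone of utility vectors that induce a given strict ranking. By \eqref{eq:maj}, $\sum_i\gamma_iI_i^f$ is linear on each chamber.

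Up to a linear term, this function is a positive combination of averages of the convex functions $x\mapsto\ip{x}{f(x,U^{-i})}$. Testing midpoints on a countable dense set shows that, for each $i$, this random convex function is almost surely linear on each chamber. Then its subgradient is unique, and $f(\cdot,U^{-i})$ is constant on each chamber. This holds for every voter, and the voters are independent. So $f$ agrees almost surely with a function $f^\circ$ of the profile of rankings. Every such profile has positive probability, so by Fubini's theorem $f^\circ$ inherits strategy-proofness.

We now use Gibbard's theorem~\cite{gibbard77}. It states that a strategy-proof map from profiles of strict rankings to lotteries is a convex combination of strategy-proof maps, each of which either depends on one voter only or gives positive probability to two fixed candidates only.

A map that depends only on voter $i$ has welfare at most
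\[
\gamma_i\,\E\max_aU_a=\tfrac12\gamma_i\,\E\rg(U)\leq\tfrac12\gamma_id\beta .
\]
This is less than $\frac12\beta\,\E|M|$, because $\E M^4\leq3\|\gamma\|^4$ implies $\E|M|\geq\|\gamma\|/\sqrt3$ by H\"older's inequality.

A strategy-proof map supported on $\{a,b\}$ cannot react to a change of ranking that preserves the order of $a$ and $b$. So it is a vote as in Example~\ref{ex:maj}, of welfare $\frac12\beta_{ab}\E[\varphi M]$. This equals $\frac12\beta\,\E|M|$ only if $\beta_{ab}=\beta$ and $\varphi=\sgn M$ whenever $M\neq0$. Since $f^\circ$ is optimal, all its components are of this kind.
\qed\end{proof}

Some condition on the size of the electorate is necessary. Take unit weights, and let $U$ be a small symmetric perturbation of a uniform choice among the $2m$ vectors $\pm\bar e_a$. A dictatorship has welfare close to $1/2$. Majority has welfare at most $\frac12\beta\sqrt n$, with $\beta$ close to $2/m$. So the first point of Theorem~\ref{thm:opt} fails for some culture whenever $n<m^2/4$.

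Symmetry cannot be replaced by neutrality either. Take $m=3$ and unit weights. Let $U$ be a uniform choice among $\bar e_1,\bar e_2,\bar e_3$, plus an independent noise that is uniform in a small centered ball of $\HH$. Majority between two candidates has welfare asymptotic to $\beta\sqrt{n/2\pi}$, with $\beta$ close to $2/3$. Now elect candidate $1$ if more than $n/3$ voters prefer it to the fair lottery on $\{2,3\}$, and use this lottery otherwise. This rule is strategy-proof. By the central limit theorem, its welfare is asymptotic to $2^{-1/2}\sqrt{n/2\pi}$, which is larger.

With three candidates, the blocks are not needed and the threshold can be found exactly.

\begin{prop}\label{prop:three}
Let $m=3$. For any number of voters, any weights and any symmetric culture, every strategy-proof rule satisfies
\[
W(f)\leq\tfrac12\beta\max\bigl(\E|M|,\ \tfrac32\max_i\gamma_i\bigr).
\]
If the culture is also neutral, the bound is attained by weighted majority or by a dictatorship. With equal weights and $n\geq3$, majority on a pair with $\beta_{ab}=\beta$ is optimal in every symmetric culture.
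\end{prop}

\begin{proof}
By Proposition~\ref{prop:regular} and dominated convergence, we may assume that $f$ is regular. Every seminorm on a plane has the form $Z(x)=\int|\ip{\xi}{x}|\,d\nu(\xi)$ with $\nu\geq0$~\cite[Section~3.5]{schneider}. Each $\xi\in\HH$ is a nonnegative combination of vectors $e_a-e_b$ with total coefficient $\frac12|\xi|_1$. Hence $\E|\ip{\xi}{U}|\leq\frac12\beta|\xi|_1$, and $\E Z(U)\leq\frac12\beta\sz(Z)$. By Proposition~\ref{prop:binary} and \eqref{eq:basic},
\[
W(f)\leq\tfrac12\beta\Bigl(\E[\Psi M]+\sum_i\gamma_i\alpha_i\Bigr).
\]

From \eqref{eq:basic} we also get $\lambda_i+\alpha_i\leq\frac32\lambda_i$. So the numbers $\tau_i=\max(2\alpha_i,0)$ satisfy $\tau_i\leq\lambda_i(\eps)$ for all $\eps$. The function $\Psi'=\Psi-\sum_i\tau_i\eps_i$ is therefore odd and nondecreasing. With $\tau=\sum_i\tau_i$, this gives $|\Psi'|\leq\Psi'(\eps^+)\leq1-\tau$, and in particular $\tau\leq1$. It follows that
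\[
\E[\Psi M]+\sum_i\gamma_i\alpha_i\leq\E[\Psi'M]+\tfrac32\sum_i\gamma_i\tau_i\leq(1-\tau)\,\E|M|+\tfrac32\tau\max_i\gamma_i ,
\]
which proves the bound.

For three candidates, $\rg(x)=\frac12\sum_{a<b}|x_a-x_b|$. In a neutral symmetric culture, the dictatorship of $i$ thus has welfare $\frac34\beta\gamma_i$. Finally, with unit weights, $\E|M|$ is nondecreasing in $n$ and equals $\frac32$ for $n=3$.
\qed\end{proof}

\section{Application: the Spherical Culture}\label{sec:spherical}

The authors of~\cite{dkmn} warn that the round metric gives no ground for comparing the utilities of different agents. Welfare does rely on such a comparison. However, Theorem~\ref{thm:main} holds for each utility vector separately, and this lets us do without it.

A rule is \emph{anonymous} if it is invariant under permutations of the voters. It is \emph{neutral} if it commutes with permutations of the candidates.

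\begin{cor}\label{cor:unanimous}
Let $n\geq n_m$, and consider a neutral symmetric culture, for instance the spherical one. Let $f$ be an anonymous and neutral strategy-proof rule. Every voter, whatever her own utility vector, has at least as high an expected utility under random-pair majority as under $f$.
\end{cor}

\begin{proof}
The mean outcome of $f$ is the uniform lottery. So $I_i^f(x)$ is the expected utility of a voter with utility vector $x\in\HH$. It does not depend on $i$, and it is invariant under permutations of the coordinates of $x$. The same is true for random-pair majority. Apply Theorem~\ref{thm:main} with equal weights and average over these permutations. By \eqref{eq:maj}, this replaces $p$ by the uniform distribution.
\qed\end{proof}

In other words, among anonymous and neutral strategy-proof rules, a large electorate unanimously ranks random-pair majority first. It does so even after each voter has learned her own preferences.

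If utilities are given a common scale, we can also measure the cost of strategy-proofness. Let the utilities of the candidates be independent standard Gaussian variables. Their projection on $\HH$ induces the measure $\sigma$, and $\beta=2/\sqrt\pi$. With unit weights and $n\geq n_m$, the optimal welfare is exactly
\[
\frac{1}{\sqrt\pi}\,\E|\eps_1+\dots+\eps_n|=\frac{n}{2^{n-1}\sqrt\pi}\binom{n-1}{\lfloor(n-1)/2\rfloor}.
\]
For odd $n\geq n_m$ there are almost surely no ties, and Theorem~\ref{thm:opt} shows that random-pair majority is the only neutral optimal rule, up to null sets.

Without incentive constraints, the best welfare is $\sqrt n\,c_m$, where $c_m$ is the expected maximum of $m$ independent standard Gaussian variables. As $n\to\infty$, the fraction of it that strategy-proof rules can reach therefore tends to
\[
\frac{\sqrt2}{\pi\,c_m}.
\]
This limit is about $0.53$ for three candidates. It is equivalent to $1/(\pi\sqrt{\log m})$ as $m\to\infty$.

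\section{Conclusion}

In a symmetric culture with sufficiently many voters, no strategy-proof rule does better than a majority vote between two candidates, however it uses the intensities of preferences. Under full support, only lotteries over such votes do as well. In the spherical culture, random-pair majority is then the best anonymous and neutral strategy-proof rule for each voter separately.

Our threshold on the number of voters is far beyond the size of real electorates. For the optimal welfare, we have shown that the least threshold valid in all symmetric cultures is $3$ when $m=3$. For $m\geq4$, we only know that it lies between $m^2/4$ and $10^{10}m^4\,256^m$. We do not know whether the better of dictatorship and majority is then optimal for every number of voters. The optimal rule in a culture that is not symmetric also remains to be found; the example of Section~\ref{sec:optimal} shows that votes between lotteries can beat votes between candidates there.

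\end{document}
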